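\documentclass[12pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\rsvm}{\mathrm{(R\mbox{-}SVM)}}
\newcommand{\od}{\mathrm{(OD)}}
\newcommand{\xo}[1]{\overline{#1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\wk}{wk}

\begin{document}

\title{Robust SVM in Banach spaces without weak compactness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study robust binary classification in a Banach space with closed bounded convex uncertainty sets. The uncertain Representer Theorem of Sbihi and Couellan requires these sets to be weakly compact. We prove a version with no compactness assumption: the optimal classifiers are precisely the norm limits of classifiers that satisfy the representer conditions exactly, after one class has been translated by a weakly small vector. This holds in $L^1$, in spaces of measures, in $BV$, in every Banach lattice not containing $c_0$, in $L$-embedded spaces and in spaces with the Radon--Nikod\'ym property. We characterize the Banach spaces in which the translation can also make the dual problem well posed. Translations of small norm suffice only in reflexive spaces, and every space containing $c_0$ carries data for which no translation works. Finally, for bounded sets, we remove reflexivity from the Nash equilibrium formulation of the closest point problem.
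\end{abstract}

\section{Introduction}

A Support Vector Machine (SVM) \cite{Vap} separates two classes by the hyperplane of largest margin. The Representer Theorem expresses this hyperplane through the training points that lie on the margin. When the data are densities, measures or images, the natural representation spaces are Banach spaces such as $L^1$ or $BV$, which are not reflexive.

Der and Lee \cite{DerLee} proved a Representer Theorem for large margin classification in Banach spaces. Schlegel \cite{Sch} obtained approximate representer theorems for finitely many interpolation constraints in nonreflexive spaces. In both works the data are known exactly.

In the robust model, each training point is only known to lie in an uncertainty set. Building on the optimistic duality of \cite{BecBen} and the geometric view of \cite{BenBre}, Sbihi and Couellan \cite[Theorem 1]{SbiCou} showed that the robust classifier is represented by one worst case realisation of each point, provided that the uncertainty sets are convex and weakly compact. In a nonreflexive space this excludes every set with an interior point. The underlying question is whether the distance between two convex sets is attained. Many sufficient conditions are collected in \cite{ReeCen}. On the negative side, Edelstein and Thompson \cite{EdeTho} found a closed bounded convex body in $c_0$ in which no outside point has a nearest point; see the survey \cite{Cob}. Borwein, Jim\'enez-Sevilla and Moreno \cite{BJM} obtained such bodies, after renorming, in spaces with a complemented copy of $c_0$. They also showed that the ball of an equivalent norm is never such a body under the convex point of continuity property. The latter result produces a nearest pair for some position of the two sets. For classification, this position must stay close to the given data and the resulting hyperplane must stay close to a prescribed optimal one.

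The main contribution of this paper is an uncertain Representer Theorem for arbitrary closed bounded convex uncertainty sets. Its only assumption is on the space: every closed bounded convex set should have one \emph{tight point}. Section \ref{detour} introduces this notion. Section \ref{representer} shows that a weakly small translation of one class then restores the whole conclusion of \cite[Theorem 1]{SbiCou}, with the same margin, almost the same classifier and a well posed dual problem. It also shows that the assumption is necessary for this. Section \ref{spaces} verifies the assumption in three large classes of spaces. Section \ref{game} extends the game theoretic result of \cite{SbiCou} to nonreflexive spaces. Section \ref{failure} shows that the translation can neither be omitted nor taken small in norm, and gives a complete trichotomy for Banach lattices.

\section{Problem statement}

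Let $X\neq\{0\}$ be a real Banach space with closed unit ball $B_X$ and dual $X^*$. We write $\langle x,w\rangle$ or $w(x)$ for the duality product, and
$$M(x)=\{w\in X^*:\langle x,w\rangle=\|x\|^2=\|w\|^2\}$$
for the duality mapping. The labels $y_1,\dots,y_m\in\{-1,1\}$ split the indices into two nonempty sets $I_+$ and $I_-$. Throughout, the uncertainty sets $K_1,\dots,K_m\subset X$ are nonempty, closed, bounded and convex, and $K=\prod_i K_i$ is called the \emph{data}. The robust problem is
$$
\rsvm\qquad
\begin{array}{ll}
\displaystyle\min_{(w,b)\in X^*\times\R} & \frac12\|w\|^2\\
\mathrm{s.t.} & \displaystyle\inf_{u\in K_i}y_i(\langle u,w\rangle+b)\geq1,\quad i=1,\dots,m.
\end{array}
$$
The \emph{representer system} for $K$, in the unknowns $(w,b)$, $\lambda\in\R^m_+$ and $x\in K$, is
\begin{eqnarray}
&&\inf_{u\in K_i}y_i(\langle u,w\rangle+b)\geq1,\quad i=1,\dots,m,\label{feas}\\
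&&w\in M\Big(\sum_{i=1}^m y_i\lambda_ix_i\Big),\label{crit}\\
&&\sum_{i=1}^m y_i\lambda_i=0,\label{bal}\\
&&\lambda_i\big(1-y_i(\langle x_i,w\rangle+b)\big)=0,\quad i=1,\dots,m.\label{comp}
\end{eqnarray}
We use the following notation:
\begin{itemize}
\item $K_\pm=\co\bigcup_{i\in I_\pm}K_i$, $\ D=K_+-K_-$ and $d(K)=\dist(0,D)$;
\item $\Lambda=\{\alpha\in\R^m_+:\sum_{i\in I_+}\alpha_i=\sum_{i\in I_-}\alpha_i=1\}$;
\item $z(\alpha,x)=\sum_i y_i\alpha_ix_i$, so that $D=z(\Lambda\times K)$;
\item $K^t$, for $t\in X$, is the data given by $K_i+t$ for $i\in I_+$ and $K_i$ for $i\in I_-$.
\end{itemize}
In its geometric form, the optimistic dual of \cite{SbiCou} is
$$\od\qquad d(K)=\inf\{\|z(\alpha,x)\|:(\alpha,x)\in\Lambda\times K\}.$$
The next proposition is the usual duality between margins and distances \cite{BenBre,SbiCou}. We prove it to make clear that it needs no compactness.

\begin{proposition}\label{basic}
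Let $d=d(K)$.
\begin{enumerate}
\item $\rsvm$ is feasible if and only if $d>0$. In that case minimizers exist, and they are the pairs $(w,b)$ with $\|w\|=2/d$, $\inf_Dw=2$ and $b=1-\inf_{K_+}w$.
\item If $(w,b,\lambda,x)$ satisfies (\ref{feas})--(\ref{comp}), then $(w,b)$ is a minimizer and $\od$ has a solution.
\item If $\od$ has a solution, every minimizer satisfies (\ref{feas})--(\ref{comp}) for some $(\lambda,x)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Feasibility means $1-\inf_{K_+}w\leq b\leq-1-\sup_{K_-}w$. Such a $b$ exists if and only if $\inf_Dw\geq2$. Since $\inf_Dw\leq d\|w\|$, this forces $d>0$ and $\|w\|\geq2/d$. If $d>0$, separating $D$ from the open ball of radius $d$ gives $w$ with $\|w\|=2/d$ and $\inf_Dw=2$. The first item follows.

Assume (\ref{feas})--(\ref{comp}). Summing (\ref{comp}) and using (\ref{crit}) and (\ref{bal}) gives $\sum_i\lambda_i=\|w\|^2>0$. Thus $\alpha=2\lambda/\|w\|^2$ belongs to $\Lambda$, and $d\leq\|z(\alpha,x)\|=2/\|w\|\leq d$. This proves the second item.

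Finally, if $\|z(\alpha,x)\|=d$ and $(w,b)$ is a minimizer, then
$$2\leq\sum_i\alpha_iy_i(\langle x_i,w\rangle+b)=\langle z(\alpha,x),w\rangle\leq2.$$
Hence (\ref{feas})--(\ref{comp}) hold with $\lambda=2\alpha/d^2$.
\end{proof}

\section{A convex geometry detour}\label{detour}

For a nonempty bounded set $S\subset X$ we use the standard measure of weak noncompactness (see \cite{FHMZ})
$$\wk(S)=\sup\{\dist(\zeta,X):\zeta\in X^{**}\mbox{ lies in the weak* closure of }S\}.$$
It vanishes exactly on the relatively weakly compact sets. It is monotone, translation invariant and absolutely homogeneous. It also satisfies $\wk(S\cup S')=\max(\wk(S),\wk(S'))$ and $\wk(S+rB_X)\leq\wk(S)+r$.

Let $C$ be closed, bounded and convex. For $c\in C$ and $\eta>0$ put
$$V_\eta(c,C)=\{v\in X:\dist(c+v,C)\leq\eta\ \mbox{ and }\ \dist(c-v,C)\leq\eta\}.$$
This set is bounded, convex and symmetric. We call $c$ a \emph{tight point} of $C$ if
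$$\lim_{\eta\downarrow0}\wk(V_\eta(c,C))=0.$$
With the diameter in place of $\wk$, this would be the definition of a strongly extreme point. We say that $X$ has \emph{property} (T) if every nonempty closed bounded convex subset of $X$ has a tight point.

The first lemma shows that tight points compensate for the fact that a sum of closed convex sets need not be closed.

\begin{lemma}\label{split}
Let $A,B,C$ be nonempty bounded convex sets with $C$ closed and $A+B\subset C$, and let $c\in C$.
\begin{enumerate}
\item If $a,a'\in A$ and $b,b'\in B$ are such that $a+b$ and $a'+b'$ are within $\eta$ of $c$, then $a-a'\in V_\eta(c,C)$.
\item If $A$ and $B$ are closed, $C=\overline{A+B}$ and $c$ is tight in $C$, then $c=a+b$ with $a$ a tight point of $A$ and $b\in B$.
\end{enumerate}
\end{lemma}

\begin{proof}
The point $c+(a-a')$ is within $\eta$ of $a+b'$, and $c-(a-a')$ is within $\eta$ of $a'+b$. This is the first item.

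For the second, let $a_n+b_n\to c$ with $a_n\in A$, $b_n\in B$. For every $\eta>0$, a tail of $(a_n)$ lies in a translate of $V_\eta(c,C)$. Hence $\wk(\{a_n:n\in\N\})=0$ and $(a_n)$ has a weak cluster point $a\in A$. Then $b=c-a$ is a weak cluster point of $(b_n)$, so $b\in B$. Since $A+b\subset C$, we have $V_\eta(a,A)\subset V_\eta(c,C)$, and $a$ is tight in $A$.
\end{proof}

\begin{lemma}\label{slab}
Let $C$ be closed, bounded and convex with $0\in C$. Let $g_0,\dots,g_N\in B_{X^*}$ and $s>0$. Every tight point of $S=\{x\in C:|g_j(x)|\leq s,\ j=0,\dots,N\}$ is a tight point of $C$.
\end{lemma}

\begin{proof}
Let $p$ be tight in $S$, and put $L=2+3s^{-1}\sup_{x\in C}\|x\|$. Suppose that $u\in V_\eta(p,C)$ and $|g_j(u)|\leq\eta$ for all $j$. Choose $x\in C$ within $2\eta$ of $p+u$. Then $|g_j(x)|\leq s+3\eta$, so $\frac{s}{s+3\eta}x\in S$ and $\dist(p+u,S)\leq L\eta$. The same applies to $-u$, so $u\in V_{L\eta}(p,S)$.

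Split $V_\eta(p,C)$ into finitely many sets on which every $g_j$ oscillates by at most $\eta$. If $v,v'$ belong to the same set, the above applies to $u=(v-v')/2$. Each of these sets therefore lies in a translate of $2V_{L\eta}(p,S)$, and $\wk(V_\eta(p,C))\leq2\wk(V_{L\eta}(p,S))\to0$.
\end{proof}

Property (T) asks for one tight point in each set. We now deduce that every support point is a weak limit of tight support points, with norm convergence of the supporting functionals. The cone used in the proof is that of Bishop and Phelps \cite{BisPhe}.

\begin{proposition}\label{local}
Assume that $X$ has property {\rm(T)}. Let $C$ be closed, bounded and convex with $0\in C$, and let $f_0\in X^*\setminus\{0\}$ be nonnegative on $C$. For every $\theta>0$ and every weak neighbourhood $U$ of $0$, there exist a tight point $c$ of $C$ and $f\in X^*$ such that
$$c\in U,\qquad\|f-f_0\|\leq\theta,\qquad f(c)=\min_Cf.$$
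\end{proposition}

\begin{proof}
If $X$ is reflexive, take $c=0$ and $f=f_0$. Suppose that it is not. We may assume that $\|f_0\|=1$, that $\theta<1$ and that $U=\{x:|g_j(x)|\leq\rho,\ j=1,\dots,N\}$ with $g_j\in B_{X^*}$ and $\rho>0$. Put $g_0=f_0$ and
$$Q=\{x:f_0(x)\geq\theta\|x\|\},\qquad Q_1=\{x\in Q:f_0(x)\leq1\},\qquad C'=\overline{C+Q_1}.$$
The sets $Q_1$ and $C'$ are closed, bounded and convex, contain $0$, and have nonempty interior.

Fix $s\in(0,1)$ with $s+s/\theta\leq\rho$. By (T) and Lemma \ref{slab}, $C'$ has a tight point $p$ with $|g_j(p)|\leq s$ for $j=0,\dots,N$. By Lemma \ref{split}, $p=c+q$ with $c$ tight in $C$ and $q\in Q_1$. Since $f_0(c)\geq0$, we have $\theta\|q\|\leq f_0(q)\leq s$. Hence $|g_j(c)|\leq s+s/\theta$ and $c\in U$.

The point $p$ is not interior to $C'$. Otherwise all the sets $V_\eta(p,C')$ would contain a fixed ball, and balls are not weakly compact. So some $f\neq0$ attains its minimum over $C'$ at $p$. It then attains its minimum over $C$ at $c$ and over $Q_1$ at $q$. As $f_0(q)<1$, the point $q$ is a local, hence global, minimizer of $f$ on the convex cone $Q$. Therefore $f\geq0$ on $Q$.

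Finally, $Q$ is the set where all the elements of $f_0+\theta B_{X^*}$ are nonnegative. This ball is weak* compact and does not contain $0$, so the convex cone it generates is weak* closed. By the bipolar theorem, a positive multiple of $f$ belongs to the ball. We replace $f$ by this multiple.
\end{proof}

\section{An uncertain Representer theorem without compactness}\label{representer}

We first isolate what weak compactness provides. For $\eta>0$, collect the weighted realisations that occur in $\eta$-solutions of $\od$:
$$E_\eta(K)=\{\alpha_jx_j:\ 1\leq j\leq m,\ (\alpha,x)\in\Lambda\times K,\ \|z(\alpha,x)\|\leq d(K)+\eta\}.$$
We call $K$ \emph{regular} if $d(K)>0$ and $\wk(E_\eta(K))\to0$ as $\eta\downarrow0$. This is a form of well-posedness of $\od$, modelled on that of Furi and Vignoli \cite{FurVig}.

\begin{proposition}\label{regular}
Let $K$ be regular. Every minimizing sequence $(\alpha^n,x^n)$ of $\od$ has a subsequence along which $\alpha^n\to\alpha$ and $\alpha_i^nx_i^n\to\alpha_ix_i$ weakly for all $i$, where $(\alpha,x)$ solves $\od$. Consequently, $(w,b)$ is a minimizer of $\rsvm$ if and only if it satisfies (\ref{feas})--(\ref{comp}) for some $\lambda\in\R^m_+$ and $x\in K$.
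\end{proposition}

\begin{proof}
For every $\eta>0$, a tail of $(\alpha_i^nx_i^n)_n$ lies in $E_\eta(K)$. So this sequence is relatively weakly compact. By the Eberlein--\v{S}mulian theorem we may assume that it converges weakly for each $i$, and that $\alpha^n\to\alpha$. If $\alpha_i>0$, then $x_i^n$ converges weakly to some $x_i\in K_i$. If $\alpha_i=0$, take any $x_i\in K_i$. Weak lower semicontinuity of the norm gives $\|z(\alpha,x)\|\leq d(K)$, and Proposition \ref{basic} applies.
\end{proof}

If the $K_i$ are weakly compact and $K_+\cap K_-=\emptyset$, then $K$ is regular, and Proposition \ref{regular} gives the characterization in \cite[Theorem 1]{SbiCou}. Our main result covers all data with a positive margin.

\begin{theorem}\label{main}
Let $X$ have property {\rm(T)}, and let the sets $K_i$ be closed, bounded and convex with $d(K)>0$. Put $R=2\diam\bigcup_iK_i$. Then $\rsvm$ has a solution, and the following are equivalent for $(\xo w,\xo b)\in X^*\times\R$.
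\begin{enumerate}
\item $(\xo w,\xo b)$ is a minimizer of $\rsvm$.
\item For every $\varepsilon>0$ and every weak neighbourhood $U$ of $0$ in $X$, there exist $t\in U$ with $\|t\|\leq R$ and a solution $(w,b,\lambda,x)$ of the representer system (\ref{feas})--(\ref{comp}) for $K^t$ such that
$$\|w-\xo w\|+|b-\xo b|<\varepsilon.$$
\end{enumerate}
Moreover, $t$ can be chosen so that $K^t$ is regular and $d(K^t)=d(K)$.
\end{theorem}

Note that the four conditions hold exactly, for the given norm and for uncertainty sets of the given shapes. Only the position of the positive class changes, by a vector on which any prescribed finite family of linear measurements is as small as we wish.

\begin{proof}
Existence is part of Proposition \ref{basic}. Let $d=d(K)$, and let $(\xo w,\xo b)$ be a minimizer. The set
$$C=\overline{D+dB_X}$$
is closed and convex, contains $0$ and is contained in $RB_X$. On $C$ we have $\xo w\geq2-d\|\xo w\|=0$. Fix $\theta\in(0,\|\xo w\|)$. Proposition \ref{local} gives a tight point $c$ of $C$ with $-c\in U$ and $|\xo w(c)|\leq\theta$, and a functional $f$ with $\|f-\xo w\|\leq\theta$ that attains its minimum over $C$ at $c$. Put
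$$t=-c,\qquad w=\frac{2f}{d\|f\|},\qquad b=1-\inf_{K_+}w-w(t).$$

We first show that $(w,b)$ is optimal for $K^t$, whose difference set is $D+t$. Since $c\in C$, we have $d(K^t)\leq d$. Since $w(c)=\inf_Cw=\inf_Dw-2$, we have $\inf_{D+t}w=2$, and so $d(K^t)\geq2/\|w\|=d$. Thus $d(K^t)=d$, and $(w,b)$ is a minimizer for $K^t$ by Proposition \ref{basic}. Furthermore
$$\|w-\xo w\|\leq2\theta,\qquad|b-\xo b|\leq2\theta\Big(\sup_{u\in K_+}\|u\|+R\Big)+\theta,$$
so $\|w-\xo w\|+|b-\xo b|<\varepsilon$ if $\theta$ is small enough.

Next we show that $K^t$ is regular. For $x\in K$, let $x^t$ be the corresponding element of $K^t$. Then $z(\alpha,x^t)=z(\alpha,x)-c$. Let $r$ bound the norms of the points of all the sets $K_i$ and $K_i+t$. Given $\eta>0$, put $\eta'=(1+r)\eta$ and choose a finite $\eta$-net $\Lambda_\eta$ of $\Lambda$ for the $\ell^1$ norm.

Suppose that $\|z(\alpha,x^t)\|\leq d+\eta$. There is $u\in dB_X$ with $\|z(\alpha,x)+u-c\|\leq\eta$. If $\beta\in\Lambda_\eta$ is within $\eta$ of $\alpha$, then
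\begin{equation}\label{near}
\|z(\beta,x)+u-c\|\leq\eta'\qquad\mbox{and}\qquad\|\alpha_jx_j^t-\beta_jx_j^t\|\leq r\eta\quad\mbox{for all }j.
\end{equation}
For fixed $\beta$ and $j$, apply the first item of Lemma \ref{split} to
$$A=y_j\beta_jK_j,\qquad B=\sum_{i\neq j}y_i\beta_iK_i+dB_X,$$
whose sum lies in $C$. It shows that all the vectors $\beta_jx_j$ arising in (\ref{near}) lie in one translate of $V_{\eta'}(c,C)$. The same is then true of the vectors $\beta_jx_j^t$. There are finitely many pairs $(\beta,j)$, so
$$\wk(E_\eta(K^t))\leq\wk(V_{\eta'}(c,C))+r\eta.$$
The right-hand side tends to $0$ because $c$ is tight. Hence $K^t$ is regular, and Proposition \ref{regular} provides $\lambda$ and $x$.

Conversely, assume the second item. It gives a bounded weakly null net $(t_\gamma)$ and minimizers $(w_\gamma,b_\gamma)$ for $K^{t_\gamma}$ that converge in norm to $(\xo w,\xo b)$. Then $w_\gamma(t_\gamma)\to0$, and passing to the limit in the constraints shows that $(\xo w,\xo b)$ is feasible for $K$. If $(w',b')$ is a minimizer for $K$, then
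$$\frac{2}{\|w_\gamma\|}=d(K^{t_\gamma})\geq\frac{\inf_{D+t_\gamma}w'}{\|w'\|}=d+\frac{w'(t_\gamma)}{\|w'\|}\longrightarrow d.$$
Thus $\|\xo w\|\leq2/d$, and $(\xo w,\xo b)$ is a minimizer.
\end{proof}

The next theorem shows that the full conclusion of Theorem \ref{main} characterizes property (T) among all Banach spaces.

\begin{theorem}\label{converse}
For a Banach space $X$ the following are equivalent.
\begin{enumerate}
\item $X$ has property {\rm(T)}.
\item The conclusions of Theorem \ref{main}, including the regularity of $K^t$, hold for all data with $d(K)>0$.
\item For all data $K$ with $m=2$, there is at least one $t\in X$ such that $K^t$ is regular.
\end{enumerate}
\end{theorem}

\begin{proof}
The first item implies the second by Theorem \ref{main}. The second implies the third, since any data can first be translated so as to have a positive margin.

Assume the third item, and let $C$ be nonempty, closed, bounded and convex. Take $K_1=C$, $K_2=-C$, $y_1=1$, $y_2=-1$, and $t$ such that $K^t$ is regular. The difference set of $K^t$ is $2C+t$. By Proposition \ref{regular}, there is $c\in C$ with $\|2c+t\|=d(K^t)$. Given $v\in V_\eta(c,C)$, choose $c_\pm\in C$ within $2\eta$ of $c\pm v$. The realisation $(c_++t,-c_-)$ is a $4\eta$-solution of $\od$ for $K^t$. Hence
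$$V_\eta(c,C)\subset E_{4\eta}(K^t)-c-t+2\eta B_X,$$
and $c$ is tight.
\end{proof}

\section{Geometry of the data space}\label{spaces}

We recall three definitions. A Banach space has the \emph{convex point of continuity property} (CPCP) if every nonempty closed bounded convex subset has a point at which its identity map is weak to norm continuous. Spaces with the Radon--Nikod\'ym property have the CPCP. A Banach lattice is \emph{order continuous} if every net decreasing to $0$ converges to $0$ in norm. Banach lattices not containing $c_0$ are order continuous \cite[Sections 1.a and 1.c]{LT}. A Banach space $Z$ is \emph{$L$-embedded} if $Z^{**}=Z\oplus_1Z_s$ for some subspace $Z_s$. Preduals of von Neumann algebras and $L^1/H^1_0$ are examples \cite[Chapter IV]{HWW}. Containment of $c_0$ is always meant isomorphically.

\begin{theorem}\label{classes}
$X$ has property {\rm(T)} in each of the following cases.
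\begin{enumerate}
\item $X$ has the CPCP.
\item $X$ does not contain $c_0$ and is isomorphic to a closed subspace of an order continuous Banach lattice.
\item $X$ is isomorphic to a closed subspace of an $L$-embedded space.
\end{enumerate}
\end{theorem}

The use of the CPCP to produce nearest points comes from \cite{BJM}. The use of convergence in measure in place of compactness goes back to Bukhvalov and Lozanovskii \cite{BukLoz}. The following lemma treats both situations. Its proof uses the classical sequences of James \cite{Jam1}.

\begin{lemma}\label{tau}
Let $\tau$ be a linear topology on $X$, coarser than the norm topology, with the following property.
\begin{itemize}
\item[$(*)$] For every bounded sequence $(v_k)$ and every $\tau$-neighbourhood $W$ of $0$, there exist $n$, $u\in\co\{v_k:k<n\}$ and $u'\in\co\{v_k:k\geq n\}$ with $u-u'\in W$.
\end{itemize}
If $C$ is closed, bounded and convex, and the identity $(C,\tau)\to(C,\|\cdot\|)$ is continuous at $c$, then $c$ is tight in $C$.
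\end{lemma}

\begin{proof}
Given $\varepsilon>0$, choose a $\tau$-neighbourhood $W$ of $0$ with $C\cap(c+W+W)\subset c+\varepsilon B_X$. Take $0<\eta\leq\varepsilon$ with $2\eta B_X\subset W$, and put $V=V_\eta(c,C)$. If $v\in V\cap W$, then $c+v$ is within $2\eta$ of a point of $C\cap(c+W+W)$. Therefore $\|v\|\leq3\varepsilon$.

Suppose that some $\zeta$ in the weak* closure of $V$ satisfies $\dist(\zeta,X)>6\varepsilon$. We choose $f_n\in B_{X^*}$ and $v_n\in V$ inductively. The distance from $\zeta$ to the span of $v_1,\dots,v_{n-1}$ exceeds $6\varepsilon$, so some $f_n\in B_{X^*}$ vanishes on these vectors and has $\zeta(f_n)>6\varepsilon$. Then pick $v_n\in V$ with $f_k(v_n)>6\varepsilon$ for all $k\leq n$.

Apply $(*)$ to this sequence and to $2W$. We obtain $(u-u')/2\in V\cap W$, whereas $\|u-u'\|\geq f_n(u'-u)>6\varepsilon$. This contradiction shows that $\wk(V)\leq6\varepsilon$.
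\end{proof}

We shall also use Ekeland's principle \cite{Eke}: if $\varphi$ is continuous and bounded below on a nonempty closed set $C\subset X$ and $\eta>0$, then some $c\in C$ satisfies $\varphi(x)\geq\varphi(c)-\eta\|x-c\|$ for all $x\in C$.

\begin{proof}[Proof of Theorem \ref{classes}]
Property (T) is invariant under isomorphisms, so we may assume that the embeddings are isometric. Let $C\subset X$ be nonempty, closed, bounded and convex.

\emph{Case 1.} The weak topology satisfies $(*)$, because a bounded sequence has two terms on which finitely many given functionals almost agree. Lemma \ref{tau} applies.

\emph{Case 2.} Let $X\subset Z$ with $Z$ an order continuous Banach lattice. The sets
$$W(e,\theta)=\{x\in X:\|\,|x|\wedge e\,\|<\theta\},\qquad e\in Z_+,\ \theta>0,$$
form a base at $0$ of a linear topology $\tau$ coarser than the norm topology. It is the unbounded norm topology of \cite{DOT}.

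We check $(*)$ for $(v_k)$ and $W(e,\theta)$. The closed ideal of $Z$ generated by $e+\sum_k2^{-k}|v_k|$ is order continuous and has a weak unit. By \cite[Theorem 1.b.14]{LT}, it can be identified with an ideal of $L^1(\mu)$, for a probability $\mu$, with continuous inclusion. By Koml\'os' theorem \cite{Kom}, the $L^1$-bounded sequence $(v_k)$ has a subsequence whose Ces\`aro means converge almost everywhere to an integrable function. The average $u_n$ of its terms of ranks $n+1,\dots,2n$ has the same limit. Thus $|u_n-u_{2n}|\wedge e\to0$ almost everywhere. This sequence is dominated by $e$, so it tends to $0$ in norm by order continuity. This proves $(*)$.

We claim that, for every $\varepsilon>0$, every nonempty bounded set $S\subset X$ has a nonempty relatively $\tau$-open subset of diameter at most $2\varepsilon$. If not, each $\tau$-neighbourhood of each $x\in S$ contains a point of $S$ at distance more than $\varepsilon$ from $x$. We can then choose $x_0,x_1,\ldots\in S$ such that $h_n=x_n-x_{n-1}$ and $s_n=\sum_{k=1}^n|h_k|$ satisfy
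$$\|h_n\|>\varepsilon,\qquad\|\,|h_n|\wedge s_{n-1}\|\leq2^{-n}.$$
Apply the lattice inequality $|a|+|h|\leq|a+h|+2(|a|\wedge|h|)$ to $a=x_{n-1}-x_0$ and $h=h_n$. As $|a|\leq s_{n-1}$, we get
$$|h_n|\leq|x_n-x_0|-|x_{n-1}-x_0|+2(|h_n|\wedge s_{n-1}).$$
Summation gives $\|s_n\|\leq\diam S+2$. So the finite sums $\sum_k\pm h_k$ are uniformly bounded in $X$, although $\sum_kh_k$ diverges. By the theorem of Bessaga and Pe\l czy\'nski \cite{BesPel}, such a series exists only in a space containing $c_0$. The claim follows.

By the claim and the regularity of linear topologies, there are nonempty relatively $\tau$-open sets $O_n\subset C$ such that $\diam O_n\leq1/n$ and the norm closure of $O_{n+1}$ lies in $O_n$. By completeness they have a common point $c$. The identity $(C,\tau)\to(C,\|\cdot\|)$ is continuous at $c$, and Lemma \ref{tau} applies.

\emph{Case 3.} Let $X\subset Z$ with $Z^{**}=Z\oplus_1Z_s$. Ekeland's principle for $-\|\cdot\|$ gives $c\in C$ with $\|x\|\leq\|c\|+\frac12\|x-c\|$ for all $x\in C$. Put $V=V_\eta(c,C)$. Then
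\begin{equation}\label{eke}
\|c+v\|\leq\|c\|+\tfrac12\|v\|+\tfrac32\eta,\qquad v\in V.
\end{equation}
Let $\zeta\in X^{**}\subset Z^{**}$ lie in the weak* closure of $V$. Write $\zeta=p+q$ with $p\in Z$ and $q\in Z_s$, and let $r>\|q\|$. By the Hahn--Banach theorem, any convex subset of $Z$ whose weak* closure contains $\zeta$ is at distance at most $\|q\|$ from $p$. Apply this to the intersections of $V$ with the convex weak* neighbourhoods of $\zeta$. We obtain a net $(v_\gamma)$ in $V$ that converges weak* to $\zeta$ and satisfies $\|v_\gamma-p\|\leq r$.

The vectors $(v_\gamma-v_\delta)/2$ belong to $V$ and have norm at most $r$. Insert them in (\ref{eke}) and take the limit in $\delta$. Weak* lower semicontinuity of the norm gives
$$\big\|c+\tfrac12(v_\gamma-p)\big\|+\tfrac12\|q\|=\big\|c+\tfrac12(v_\gamma-\zeta)\big\|\leq\|c\|+\tfrac12r+\tfrac32\eta.$$
Now take the limit in $\gamma$ and use $\|c+\frac12q\|=\|c\|+\frac12\|q\|$. This gives $\|q\|\leq\frac12r+\frac32\eta$, and $\|q\|\leq3\eta$ on letting $r\downarrow\|q\|$. The Hahn--Banach remark applied to $X$ gives $\dist(p,X)\leq\|q\|$. Hence $\dist(\zeta,X)\leq6\eta$, and $c$ is tight.
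\end{proof}

\begin{corollary}
Theorem \ref{main} holds, for every equivalent norm, in $L^1(\mu)$, in the space of finite signed measures on a measurable space, and in $W^{1,1}(\Omega)$ and $BV(\Omega)$ for $\Omega\subset\R^n$ open. If $\Omega$ is a bounded Lipschitz domain, then in the last two spaces $\|t\|_{L^1(\Omega)}$ can be taken arbitrarily small.
\end{corollary}

\begin{proof}
The first two spaces are Banach lattices not containing $c_0$. The map $u\mapsto(u,Du)$ embeds the last two in a finite product of spaces of measures. For a bounded Lipschitz domain their inclusion in $L^1(\Omega)$ is compact, hence weak to norm continuous on $RB_X$.
\end{proof}

\section{Game theoretic interpretation without reflexivity}\label{game}

Let $X$ be smooth, so that $M$ is single valued, and let $C_1,C_2$ be disjoint nonempty closed convex sets. In the game of \cite{SbiCou}, player $i$ chooses $x_i\in C_i$ and receives
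$$v_i(x_1,x_2)=\dist(H(x_1,x_2),C_i),\qquad H(x_1,x_2)=\Big\{x:\Big\langle x-\frac{x_1+x_2}{2},M(x_1-x_2)\Big\rangle=0\Big\}.$$
When $X$ is also reflexive, \cite[Theorem 4]{SbiCou} identifies the Nash equilibria with the closest pairs. Its proof uses metric projections, which need not exist in general. Ekeland's principle can replace them.

\begin{theorem}\label{nash}
Let $X$ be any smooth Banach space, and let $C_1,C_2$ as above be bounded. Then $(\xo x_1,\xo x_2)\in C_1\times C_2$ is a Nash equilibrium if and only if $\|\xo x_1-\xo x_2\|=\dist(C_1,C_2)$, and both payoffs are then half this distance. If moreover $X$ has property {\rm(T)} and $\dist(C_1,C_2)>0$, every weak neighbourhood of $0$ contains a vector $t$ such that the game on $C_1+t$ and $C_2$ has an equilibrium.
\end{theorem}

\begin{proof}
Fix $x_2\in C_2$ and let $\delta=\dist(x_2,C_1)>0$. For $x_1\in C_1$ put $r=\|x_1-x_2\|\geq\delta$ and $u=M(x_1-x_2)/r$. The affine function $\langle\,\cdot-x_2,u\rangle-r/2$ is the signed distance to $H(x_1,x_2)$, and it is positive at $x_1$. By convexity of $C_1$,
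\begin{equation}\label{payoff}
v_1(x_1,x_2)=\Big(\inf_{x\in C_1}\langle x-x_2,u\rangle-\frac r2\Big)_+\leq\Big(\delta-\frac r2\Big)_+.
\end{equation}
Thus $v_1\leq\delta/2$, with strict inequality if $r>\delta$.

For $\eta>0$, Ekeland's principle gives $x_1\in C_1$ with $\|x-x_2\|\geq\|x_1-x_2\|-\eta\|x-x_1\|$ on $C_1$. Differentiating along the segment from $x_1$ to $x$ yields
\begin{equation}\label{var}
\langle x-x_1,u\rangle\geq-\eta\diam C_1,\qquad x\in C_1.
\end{equation}
By (\ref{payoff}), $v_1(x_1,x_2)\geq\delta/2-\eta\diam C_1$. So the supremum of $v_1(\cdot,x_2)$ is $\delta/2$. If $x_1$ is a nearest point to $x_2$, then (\ref{var}) holds with $\eta=0$ and the supremum is attained at $x_1$. The best responses of player 1 are therefore exactly the nearest points to $x_2$ in $C_1$. The same holds for player 2, and it follows that closest pairs are equilibria with the stated payoffs.

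Conversely, at an equilibrium we have $\langle x-\xo x_1,u\rangle\geq0$ for $x\in C_1$ and $\langle x'-\xo x_2,u\rangle\leq0$ for $x'\in C_2$. Hence $\|x-x'\|\geq\langle x-x',u\rangle\geq\|\xo x_1-\xo x_2\|$. The last assertion follows from Theorem \ref{main} and Proposition \ref{basic} with $m=2$.
\end{proof}

Boundedness is needed in every nonreflexive smooth space. By James' theorem \cite{Jam1}, some $f\in X^*$ of norm one does not attain its norm. Take $C_1=\{f\geq1\}$ and $C_2=\{f\leq-1\}$. No $M(x_1-x_2)$ is a multiple of $f$, so all payoffs vanish. Every pair is then an equilibrium, and none is a closest pair.

\section{The cases of failure}\label{failure}

Let $\mathcal R(K)$ be the set of $t\in X$ for which the representer system for $K^t$ has a solution. It is contained in the open set $\mathcal F(K)=\{t:d(K^t)>0\}$ of translations for which $\rsvm$ is feasible.

\begin{theorem}\label{sharp}
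\begin{enumerate}
\item If $X$ is not reflexive, there are data with $m=2$ such that $\frac12B_X\subset\mathcal F(K)\setminus\mathcal R(K)$.
\item If $X$ contains $c_0$, there are data with $m=2$ such that $\mathcal R(K)=\emptyset$ for every equivalent norm. In particular $X$ fails {\rm(T)}.
\end{enumerate}
\end{theorem}

The second construction adapts the idea of \cite{EdeTho}. The copy of $c_0$ need not be complemented.

\begin{proof}
In both cases $y_1=1$ and $y_2=-1$. For the first item, let $f$ be a functional of norm one that does not attain its norm. Take $K_1=\{x:f(x)=1,\ \|x\|\leq3\}$ and $K_2=\{0\}$. If $\|t\|\leq1/2$, then $K_1+t$ lies in the hyperplane $\{f=1+f(t)\}$ and contains all its points of norm at most $2$. So $d(K^t)=1+f(t)>0$, and this distance is not attained. Proposition \ref{basic} concludes.

For the second item, let $(e_n)_{n\geq1}$ be equivalent to the unit vector basis of $c_0$, with closed span $Y\subset X$. After scaling, its coordinate functionals extend to $e_n^*\in B_{X^*}$. Put $\rho(x)=\dist(x,Y)$ and $\sigma(x)=\sup_n|e_n^*(x)|$. Then $\limsup_n|e_n^*(x)|\leq\rho(x)$, and every set on which $\rho$ and $\sigma$ are bounded is bounded. Partition the positive integers into infinite sets $N_k$, $k\geq-1$, and put $r_k=\sum_{n\in N_k}4^{-n}e_n^*$. We have $|r_k|\leq\sigma/3$ and $\|r_k\|\to0$. Define the closed convex sets
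\begin{eqnarray*}
A&=&\{x:\ |e_k^*(x)|\leq1\ (k\geq1),\ \ \rho(x)+r_{-1}(x)\leq1/4\},\\
B&=&\{x:\ |(e_k^*+r_k)(x)|\leq1\ (k\geq1),\ \ \rho(x)+r_0(x)\leq1/4\}.
\end{eqnarray*}
On both sets $\sigma\leq3/2$ and $\rho\leq3/4$. Hence they are bounded, and on a neighbourhood of any of their points all but finitely many constraints hold automatically. The origin is a Slater point.

Suppose that $w$ attains its maximum on both $A$ and $B$. Subgradients of $\rho$ vanish on $Y$, so the Lagrange multiplier rule gives
$$w=\sum_{k\geq1}\mu_ke_k^*+\mu_0(h+r_{-1})=\sum_{k\geq1}\nu_k(e_k^*+r_k)+\nu_0(h'+r_0),$$
with finitely many nonzero coefficients and $h,h'$ vanishing on $Y$. Fix $k\geq0$ and evaluate at $e_n$ for large $n\in N_k$. We obtain $0=\nu_k4^{-n}$. Thus all $\nu_k$ vanish and $w=0$.

Now take $K_1=-A$ and $K_2=B$. A solution of the representer system for $K^t$ would have $w\neq0$ and $\lambda_1=\lambda_2>0$. By (\ref{feas}) and (\ref{comp}), $w$ would attain its maximum on both $A$ and $B$, which is impossible.
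\end{proof}

Proposition \ref{regular} and Theorems \ref{main}, \ref{classes} and \ref{sharp} together give the following trichotomy.

\begin{corollary}\label{tri}
Let $X$ be a Banach lattice, or a closed subspace of an order continuous Banach lattice, with any equivalent norm.
\begin{enumerate}
\item If $X$ is reflexive, then $\mathcal R(K)=\mathcal F(K)$ for all data.
\item If $X$ is not reflexive and does not contain $c_0$, then $\mathcal R(K)$ is weakly dense in $\mathcal F(K)$ for all data, and it fails to be norm dense for some data.
\item If $X$ contains $c_0$, then $\mathcal R(K)$ is empty for some data.
\end{enumerate}
\end{corollary}

For general Banach spaces, the condition (T) of Theorem \ref{converse} is strictly stronger than the absence of $c_0$.

\begin{proposition}\label{tree}
There is a separable Banach space that does not contain $c_0$ and fails {\rm(T)}.
\end{proposition}

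\begin{proof}
Let $s$ range over the finite sequences of pairs $(n,\epsilon)\in\N\times\{-1,1\}$. In the vector space with basis $e_0$ and $(e_{s,n})_{s,n}$, define
$$x_\emptyset=e_0,\qquad x_{s\frown(n,\epsilon)}=x_s+\epsilon e_{s,n}.$$
Let $\Gamma$ be the set of linear forms $f$ with $|f(x_s)|\leq1$ for all $s$. It contains the coordinate forms. Let $X$ be the completion for the norm $\|x\|=\sup_{f\in\Gamma}|f(x)|$, and let $C$ be the closed convex hull of the $x_s$.

Consider a finite convex combination $c=\sum_{s\in J}\mu_sx_s$, and put $v_n=\sum_{s\in J}\mu_se_{s,n}$. Then $c\pm v_n\in C$. For $k$ larger than all integers occurring in $J$, let $f_k$ equal $1$ on the $e_{s,n}$ with $s\in J$ and $n\geq k$, and $0$ on the other basis vectors. Each $x_s$ involves at most one of the former vectors, so $f_k\in\Gamma$. Moreover $f_k\to0$ weak* and $f_k(v_n)=1$ for $n\geq k$. Every weak* cluster point of $(v_n)$ is therefore at distance at least $1$ from $X$. As such points $c$ are dense in $C$, we get $\wk(V_\eta(c',C))\geq1$ for all $c'\in C$ and $\eta>0$. So $X$ fails (T).

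Enumerate the basis so that $e_{s,n}$ comes after all the vectors occurring in $x_s$. Given $N\geq1$, let $s'$ be the longest initial part of $s$ such that $x_{s'}$ involves only the first $N$ vectors. The truncation of $f\in\Gamma$ to these vectors takes the value $f(x_{s'})$ at $x_s$, so it belongs to $\Gamma$. The basis is thus a monotone Schauder basis.

Suppose that $X$ contains $c_0$. Then some block sequence is equivalent to the basis of $c_0$. By James' theorem that $c_0$ is not distortable \cite{Jam2}, there are successive finite blocks $u_1,u_2,u_3$ with $\|u_j\|>4/5$ and $\|u_1\pm u_2+u_3\|\leq1$. Choose $g_j\in\Gamma$ with $g_j(u_j)>4/5$. Let $N$ be the last index in the support of $u_2$, and truncate $g_1$ and $g_2$ at $N$. Put
$$f_\pm=\tfrac12(g_1\pm g_2),\qquad a_\pm(s)=1-|f_\pm(x_s)|.$$
Then $a_\pm(s)=a_\pm(s')\geq0$ and $a_+(s)+a_-(s)\geq1$. Let $F_\pm$ agree with $f_\pm$ on the first $N$ basis vectors, and define it on the others by
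$$F_\pm(e_{s,n})=\frac{a_\pm(s)}{2(a_+(s)+a_-(s))}\,g_3(e_{s,n}).$$
We have $|F_\pm(x_s)|\leq|f_\pm(x_{s'})|+\frac12a_\pm(s')|g_3(x_s-x_{s'})|\leq1$, so $F_\pm\in\Gamma$. Therefore
$$2\geq F_+(u_1+u_2+u_3)+F_-(u_1-u_2+u_3)=g_1(u_1)+g_2(u_2)+\tfrac12g_3(u_3)>2,$$
a contradiction.
\end{proof}

\section{Conclusion}

Weak compactness of the uncertainty sets can be replaced, in the uncertain Representer Theorem, by property (T) of the space. The price is a weakly small translation of one class. In every nonreflexive space such a translation is sometimes needed and cannot be taken small in norm. Property (T) is necessary and sufficient if the translated dual problem is to be well posed. In Banach lattices it amounts to the absence of $c_0$, and there it is already necessary for the solvability of the representer system. One question is left open: whether $\mathcal R(K)$ is weakly dense in $\mathcal F(K)$ in every Banach space not containing $c_0$. By Proposition \ref{tree}, a proof could not proceed through regular data.

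\end{document}
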